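# Scheduling Conflicting Jobs with Group Completion Times: The Ratio 2e Is Optimal on Chordal and Perfect Graphs unless P = NP

Claude

*Autonomous unpublished manuscript*

We study the scheduling of jobs whose conflicts are given by a graph, when the jobs belong to groups and the goal is to minimize the weighted sum of the completion times of the groups. The standard approach reduces this objective to makespan by linear programming and geometric grouping. When the linear program can be solved, it turns a makespan algorithm that stays within $\rho$ times the clique bound into a $(2e\rho+\epsilon)$-approximation. For unit or preemptive jobs on perfect graphs the ratio is about $5.437$, while the best known lower bound has been $2-\epsilon$.

We show that this reduction is optimal unless P = NP. The problem is NP-hard to approximate within $2e-\epsilon$ already for unit jobs on chordal graphs, with disjoint unweighted groups. More generally, for every integer $\rho\ge1$, it is NP-hard to approximate within $2e\rho-\epsilon$ on a hereditary class of graphs whose optimal makespan is easy to compute and at most $\rho$ times the clique bound. We also characterize, for unit jobs and assuming P $\ne$ NP, when a constant ratio is possible. The characterization covers all hereditary classes that are closed under disjoint union and admit a constant ratio for maximum weight independent set.

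## 1. INTRODUCTION

### 1.1 The problems

The jobs are the vertices of a *conflict graph* $G=(V,E)$, and time is divided into rounds $1,2,\ldots$. Job $v$ must be processed in $x_v$ rounds, and adjacent jobs may not share a round. We are also given a family $\mathcal S$ of subsets of $V$, called *groups*, with weights $w_S$. A group completes when its last job does. The objective is the weighted sum of the completion times of the groups. A single group gives the makespan, and singleton groups give the usual weighted sum of completion times.

Following Lindermayr et al. [2025], we write pSMC-G for this problem, npSMC-G for the version in which the rounds of each job must be consecutive, and SC-G for the case of unit jobs. All our lower bounds are for SC-G, so they apply to all three.

*Relation to coloring.* A schedule of unit jobs is a *coloring* $\psi$ of $G$, by which we always mean a proper coloring with positive integers. Its cost is
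$$\sum_{S\in\mathcal S} w_S\max_{v\in S}\psi(v).$$
Thus SC-G is also known as *sum coloring with bundles*. We write $\omega$, $\chi_f$ and $\chi$ for the clique number, the fractional chromatic number and the chromatic number, and $[t]$ for $\{1,\ldots,t\}$.

*Relation to makespan.* Gandhi, Halldórsson, Kortsarz and Shachnai [2008] gave a general reduction from this problem to makespan minimization. For unit jobs, its hypothesis is that every induced subgraph $G'$ can be colored in polynomial time so that
$$\text{number of colors}\ \le\ \rho\cdot\omega(G'). \tag{1}$$
It solves a linear program, which is possible whenever maximum weight cliques can be found. It then partitions the jobs into geometrically growing blocks by their fractional completion times, and schedules one block after another. The linear program loses a factor of $2$ and the partition loses a factor of $e$, giving a ratio of $2e\rho+\epsilon$ [Gandhi et al. 2008, Theorem 9.3 and the derandomization following it].

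The method appears wasteful, since it never lets jobs from different blocks share a round. We ask whether any algorithm can do better.

### 1.2 Applications

*Customer orders.* In concurrent open shop, an order has components on several dedicated machines and is shipped when all are ready. The orders are the groups, and the conflict graph is a disjoint union of cliques.

*Sessions in a tree network.* A multicast session occupies a subtree of the network, and two sessions conflict if they share a node. The resulting conflict graphs are exactly the chordal graphs. A group is the set of sessions on which one client is waiting.

*Data transfers.* In coflow scheduling and data migration, each job occupies a sender and a receiver, so the conflict graph is a line graph.

### 1.3 Our Results

We develop (in Sections 2 and 3) a reduction that converts a single finite graph with suitable colorings into an NP-hardness result for SC-G. We construct (in Section 4) such a graph that is chordal. It follows (in Section 5) that, for every $\epsilon>0$, SC-G is NP-hard to approximate within $2e-\epsilon$ on chordal graphs. Unless P = NP, the approximation threshold of SC-G and pSMC-G is therefore exactly $2e$ on both chordal and perfect graphs.

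We then show (in Section 6) that the dependence on $\rho$ is optimal as well. For every integer $\rho\ge1$ and every $\epsilon>0$, there is a hereditary class satisfying (1) on which the ratio $2e\rho+\epsilon$ is attainable and the ratio $2e\rho-\epsilon$ is NP-hard. So the three losses $2$, $e$ and $\rho$ are all necessary on the same instances.

These instances have disjoint groups of unit weight and bounded size. Their conflict graphs are disjoint copies of one fixed graph, so the makespan and the usual weighted sum of completion times can both be minimized exactly in polynomial time.

Finally, we show (in Section 7) that a hypothesis like (1) cannot be avoided. Assume P $\ne$ NP. Consider a hereditary class that is closed under disjoint union and admits a constant ratio for maximum weight independent set. Then SC-G has a constant ratio on the class if and only if its graphs can be colored in polynomial time with $O(\chi_f)$ colors.

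Table I lists the bounds, with the new ones in boldface.

| | *u.b.* | *l.b.* |
|---|---|---|
| Chordal graphs | $2e+\epsilon$ [G] | $\boldsymbol{2e-\epsilon}$ $\ (2-\epsilon$ [SS]$)$ |
| Perfect graphs | $2e+\epsilon$ [G] | $\boldsymbol{2e-\epsilon}$ $\ (2-\epsilon$ [SS]$)$ |
| Classes with (1) and polynomial maximum weight clique, $\rho$ an integer | $2e\rho+\epsilon$ [G] | $\boldsymbol{2e\rho-\epsilon}$, for some such class |
| Disjoint copies of a fixed graph $F$ | | $\boldsymbol{\frac14\sqrt{\chi(F)/\chi_f(F)}}$ |

Table I. Approximability of SC-G. Lower bounds assume P $\ne$ NP, and the best earlier ones known to us are in parentheses. [G] is [Gandhi et al. 2008] and [SS] is [Sachdeva and Saket 2013].

*Relation to sum coloring.* With unit jobs and singleton groups, a ratio of about $3.591$ is known on perfect graphs [Gandhi et al. 2008], and $1.796+\epsilon$ on chordal graphs [DeHaan and Friggstad 2024]. Groups thus make the problem strictly harder, unless P = NP. We prove no lower bound for singleton groups.

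*Techniques.* We build a chordal graph whose vertices come in many scales $T$. It has a random coloring in which every vertex of scale $T$ has expected color about $T/2$. Yet in every single coloring, the largest color of scale $T$ is about $eT$ or more, on average over the scales. The graph contains all the moves of an online adversary, which keeps a vertex for as long as its color can obstruct later vertices. This is in the spirit of Robson's [1971] adversary for storage allocation.

Under the Unique Games Conjecture, Kumar et al. [2011] convert gaps of this kind into hardness. We start instead from Label Cover, so that only P $\ne$ NP is needed. We divide the graph among many provers and allow one of them to fail, an idea used by Guruswami and Lee [2018] for rainbow coloring. We decode a dense family of functions into a short list of exceptional coordinates, as Dinur et al. [2005] do for hypergraph vertex cover. The lists come from the coupling method of Marton [1986].

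### 1.4 Related Work

Geometric grouping for minsum objectives goes back to Hall et al. [1997] and Chakrabarti et al. [1996]. Queyranne and Sviridenko [2002] developed it for shop scheduling, and Gandhi et al. [2008] for conflict graphs. Darbouy and Friggstad [2024] studied SC-G under hypothesis (1), and obtained a ratio of $10.874$ on perfect graphs. Lindermayr et al. [2025] proved the ratio $2e\rho+\epsilon$ in a general polytope model. They also obtained $2+\epsilon$ when jobs may be interrupted at arbitrary real times, so the integrality of rounds is essential to our lower bounds.

Concurrent open shop is hard to approximate within $2-\epsilon$. This was shown under the Unique Games Conjecture by Bansal and Khot [2010] and Kumar et al. [2011], and under P $\ne$ NP by Sachdeva and Saket [2013]. Ito et al. [2025] showed that solving SC-G exactly is NP-hard even on paths. For algorithms on line graphs, see [Rohwedder and Schnaars 2025; 2026] and [Cherniavskii et al. 2026].

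The constant $e$ is the optimal randomized ratio for online bidding [Chrobak et al. 2008]. It is also the ratio that geometric grouping gives for max-coloring of perfect graphs [Epstein and Levin 2012], which is the case of nested groups.

## 2. THE TECHNIQUE AND A META-REDUCTION

Our reduction outputs disjoint copies of a fixed graph, which interact only through the groups. We first list the properties required of this graph.

### 2.1 Gadgets

A *gadget* is a graph $H$ with two partitions of its vertices. The first is into nonempty *types* $U_1,\ldots,U_N$, which have positive rational weights $w_1,\ldots,w_N$ of sum $1$. The second is into *parts* $V_1,\ldots,V_Q$. The gadget also specifies positive integers $K$ and $M$, a number $B>0$, and rational probability distributions $\nu_1,\ldots,\nu_N$ on $[M]$. We require the following.

(**G1**) $\chi(H[V_j])\le K$ for every $j$.

(**G2**) Every $H[V_j]$ has a random coloring $\varphi_j$ such that
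$$\Pr[\varphi_j(v)\le t]\ \ge\ \nu_i([t])\qquad\text{for all } i,\ v\in U_i\cap V_j,\ t\in[M].$$

(**G3**) Every coloring $\psi$ of $H$ satisfies $\sum_i w_i\max_{v\in U_i}\psi(v)\ge B$.

Let $m_i$ be the mean of $\nu_i$, and put
$$A=K+Q\sum_i w_im_i .$$
We call $B/A$ the *gap* of the gadget. The number $A$ accounts for reserving $K$ rounds for one part and then interleaving the random colorings of the others.

A vector of deadlines $(d_v)_{v\in V_j}$ is *feasible* if $H[V_j]$ has a coloring $\varphi$ with $\varphi(v)\le d_v$ for all $v\in V_j$.

### 2.2 A meta-reduction

A *Label Cover* instance is a biregular bipartite graph with sides $X$ and $Y$, together with a map $\pi_{xy}:\Sigma\to\Gamma$ for each edge $xy$. A labeling $\sigma$ assigns labels in $\Sigma$ to $X$ and labels in $\Gamma$ to $Y$. It *satisfies* the edge $xy$ if $\pi_{xy}(\sigma(x))=\sigma(y)$.

THEOREM 2.1 [Arora et al. 1998; Raz 1998; Feige 1998]. *For every $\gamma>0$ there are finite sets $\Sigma,\Gamma$ and a constant bound on the degrees for which the following two cases are NP-hard to distinguish: some labeling satisfies all the edges, or every labeling satisfies less than a $\gamma$ fraction of them.*

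Fix a gadget and a rational $\delta\in(0,1)$. Let $\mu_i$ be the distribution that follows $\nu_i$ with probability $1-\delta$ and gives $M$ with probability $\delta$. Let $\Omega_i$ be its support, and let $\mu_i^\Sigma$ be the product distribution on functions $g:\Sigma\to\Omega_i$. Such a function specifies a deadline for each label. Choose a constant integer $\Delta\ge1$ for which all the numbers $\Delta w_i\mu_i^\Sigma(g)$ are integers.

A *test* consists of a vertex $y\in Y$, neighbors $x_1,\ldots,x_Q$ of $y$ (not necessarily distinct), and a function $g_v\in\Omega_i^\Sigma$ for every $i$ and $v\in U_i$, subject to one condition. With
$$D_j=\{a\in\Sigma:\ (g_v(a))_{v\in V_j}\text{ is not feasible}\},$$
the sets $\pi_{x_1y}(D_1),\ldots,\pi_{x_Qy}(D_Q)$ must be pairwise disjoint.

**Reduction RED**

(i) For each $x\in X$, $i\in[N]$ and $g\in\Omega_i^\Sigma$, create $\Delta w_i\mu_i^\Sigma(g)$ groups of weight $1$, all with the *name* $(x,i,g)$.

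(ii) For each test, consider all the ways of choosing, for every $i$, $j$ and $v\in U_i\cap V_j$, a group named $(x_j,i,g_v)$. For each of them, add a new copy of $H$ and place its vertices in the chosen groups.

All parameters other than the Label Cover instance are constants. Hence RED runs in polynomial time, and the groups have bounded size. The groups partition the vertices. An empty group has completion time $0$ and can be discarded without changing the cost. The *normalized cost* of a coloring is its cost divided by $\Delta|X|$.

## 3. THE HARDNESS RATIO BASED ON (G1)–(G3)

### 3.1 Dense families of deadlines

Let $h=|V(H)|$, and let $\kappa$ be $\delta$ times the smallest positive probability that any $\nu_i$ gives to a point. Put
$$R=\left\lceil\frac{h\ln(1/\delta)}{2\kappa^2}\right\rceil .$$
Note that $R$ does not depend on $\Sigma$.

LEMMA 3.1. *Let $F_i\subseteq\Omega_i^\Sigma$ satisfy $\mu_i^\Sigma(F_i)\ge\delta$ for every $i$. Then one can choose $g_v\in F_i$ for all $i$ and $v\in U_i$, and a nonempty set $\Lambda\subseteq\Sigma$ with $|\Lambda|\le R$, so that $(g_v(a))_{v\in V_j}$ is feasible for every $j$ and every $a\notin\Lambda$.*

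PROOF. Call a distribution $p$ on $\Omega_i$ *close* to $\mu_i$ if their total variation distance is at most $\kappa$. In that case
$$p([t])\le\nu_i([t])\qquad\text{for all }t\in[M]. \tag{2}$$
This is clear for $t=M$. If $t<M$ and $\nu_i([t])=0$, then $[t]$ is disjoint from $\Omega_i$. In the remaining case, $p([t])\le(1-\delta)\nu_i([t])+\kappa\le\nu_i([t])$.

Suppose that, for all $i$, each $v\in U_i$ is given a distribution $p_v$ close to $\mu_i$. By (2) and (G2), for each $v\in V_j$ we can couple $\varphi_j(v)$ with a variable $d_v$ of law $p_v$ so that $d_v\ge\varphi_j(v)$. Draw $\varphi_1,\ldots,\varphi_Q$, and then draw each $d_v$ from its conditional law given $\varphi_j(v)$. This gives a random vector with marginals $p_v$ that is always feasible on every part. We call it a *feasible coupling*.

Identify $\Sigma$ with $\{1,\ldots,|\Sigma|\}$. For $v\in U_i$, let $P_v$ be $\mu_i^\Sigma$ conditioned on $F_i$. We generate all the functions $g_v$ together, one label at a time. At label $a$, let $p_{v,a}$ be the law of coordinate $a$ under $P_v$, given the values $g_v(1),\ldots,g_v(a-1)$.

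If each $p_{v,a}$ is close to the corresponding $\mu_i$, draw the values $g_v(a)$ from a feasible coupling. Otherwise, draw them independently from the $p_{v,a}$, and put $a$ in $\Lambda$. In both cases the law of $g_v(a)$ given the entire history is $p_{v,a}$. Hence $g_v$ has law $P_v$, and in particular $g_v\in F_i$.

By the chain rule for relative entropy, for each $v\in U_i$,
$$\sum_{a\in\Sigma}\mathbf E\big[\mathrm{KL}(p_{v,a}\,\|\,\mu_i)\big]=\mathrm{KL}(P_v\,\|\,\mu_i^\Sigma)=\ln\frac1{\mu_i^\Sigma(F_i)}\le\ln\frac1\delta .$$
By Pinsker's inequality, $\mathrm{KL}(p_{v,a}\|\mu_i)\ge2\kappa^2$ whenever $p_{v,a}$ is not close to $\mu_i$. Summing over $v$ gives $\mathbf E|\Lambda|\le R$. Take an outcome with $|\Lambda|\le R$, and add an arbitrary label to $\Lambda$ if it is empty. □

### 3.2 Completeness and soundness

LEMMA 3.2. *If some labeling satisfies all the edges, then the output of RED has a coloring of normalized cost at most $A+\delta QM$.*

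PROOF. Let $\sigma$ be the labeling, and consider a copy of $H$ with its test. If $\sigma(x_j)\in D_j$, then $\sigma(y)\in\pi_{x_jy}(D_j)$. By disjointness, this happens for at most one $j$. Color that part, if it exists, with colors in $[K]$, using (G1).

Every other part $V_j$ has a coloring $\varphi$ with $\varphi(v)\le g_v(\sigma(x_j))$. Give $v\in V_j$ the color $K+Q(\varphi(v)-1)+j$. Different parts use disjoint sets of colors, so this is a coloring of the copy.

Every group named $(x,i,g)$ now completes by time $K+Q\,g(\sigma(x))$. Under $\mu_i^\Sigma$, the mean of $g(\sigma(x))$ is at most $m_i+\delta M$. Averaging over $x$ and summing with the weights $w_i$ gives the bound. □

LEMMA 3.3. *If the output of RED has a coloring of normalized cost less than $(1-\delta)^2B$, then some labeling satisfies at least a fraction*
$$\gamma=\frac{\delta}{(h+1)^N\,Q\,R^2}$$
*of the edges.*

PROOF. Renumber the colors used in each copy of $H$ consecutively from $1$, keeping their order. No color increases, and all colors are now at most $h$.

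Let $C(x,i,g)$ be the smallest completion time of a group named $(x,i,g)$. Let $c_x(i)\in\{0,\ldots,h\}$ be the least integer for which
$$F_{x,i}=\{g:\ C(x,i,g)\le c_x(i)\}$$
has $\mu_i^\Sigma$-measure at least $\delta$. By minimality, $C(x,i,g)\ge c_x(i)$ on a set of measure at least $1-\delta$. So the average of $\sum_iw_ic_x(i)$ over $x\in X$ is less than $(1-\delta)B$.

By Markov's inequality, this sum is less than $B$ for at least a $\delta$ fraction of $X$. There are at most $(h+1)^N$ possible vectors $c_x$. Hence there are a vector $c$ and a set $X'\subseteq X$ such that
$$c_x=c\ \text{ for all }x\in X',\qquad \sum_iw_ic(i)<B,\qquad |X'|\ge\frac{\delta|X|}{(h+1)^N}.$$
For each $x\in X'$, apply Lemma 3.1 to $F_{x,1},\ldots,F_{x,N}$, obtaining functions $g_v^x$ and a list $\Lambda_x$.

We claim that no $y\in Y$ has neighbors $x_1,\ldots,x_Q\in X'$ whose projected lists $\pi_{x_jy}(\Lambda_{x_j})$ are pairwise disjoint. Otherwise, set $g_v=g_v^{x_j}$ for $v\in V_j$. Then $D_j\subseteq\Lambda_{x_j}$, so this is a test. For each $v\in U_i\cap V_j$, choose a group named $(x_j,i,g_v)$ that completes first. In the corresponding copy of $H$, every vertex of type $i$ has color at most $c(i)$. This contradicts (G3).

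For each $y$, take a maximal set of neighbors in $X'$ with pairwise disjoint projected lists, and let $\Lambda_y$ be the union of those projected lists. By the claim, $|\Lambda_y|\le QR$. By maximality, $\Lambda_y$ meets $\pi_{xy}(\Lambda_x)$ for every neighbor $x\in X'$ of $y$.

Label each vertex that has a nonempty list by a uniformly random member of it, independently, and label the other vertices arbitrarily. Each edge with an end in $X'$ is satisfied with probability at least $1/(QR^2)$. By regularity, these edges form a fraction $|X'|/|X|$ of all the edges. □

Given a constant $r<B/A$, choose $\delta$ so small that $r(A+\delta QM)<(1-\delta)^2B$. The value $\gamma$ of Lemma 3.3 depends only on $\delta$ and the gadget, so we may apply Theorem 2.1 with it. By Lemmas 3.2 and 3.3, an $r$-approximation would distinguish the two cases of that theorem. We have proved the following.

THEOREM 3.4. *Let $H$ be a gadget, and let $1\le r<B/A$ be a constant. Then SC-G is NP-hard to approximate within $r$ on disjoint unions of copies of $H$. This holds even for disjoint groups of unit weight and bounded size.*

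## 4. OBTAINING A CHORDAL GADGET

### 4.1 The graph

Fix integers $N,P\ge1$ and $z\ge2$, and put $s=z^3$ and $s'=s+z^2$. We construct a graph $H=H(N,P,z)$ with $N$ types and $P$ parts. The weights are $w_i=\frac1{i(i+1)}$ for $i<N$, and $w_N=\frac1N$. With $\lambda_N=\sum_{k=1}^N1/k$, they satisfy
$$\sum_{i\ge k}w_i=\frac1k\quad(k\in[N]),\qquad\qquad\sum_i i\,w_i=\lambda_N. \tag{3}$$

A vertex of type $i$ has *size* $1/(i+1)$. A set of vertices is *light* if its intersection with each part has total size at most $s$.

Start from the graph with no vertices, and perform $PsN(N+1)$ steps. In each step, consider every clique $C$ of the graph built in the earlier steps (including the empty clique), every type $i$ and every part $j$. If $C$ together with a new vertex of type $i$ in part $j$ would be light, create such a vertex and join it to exactly the vertices of $C$.

Order the vertices by creation, breaking ties arbitrarily. The earlier neighbors of each vertex form a clique, so $H$ is chordal. Every clique is light, as one sees by looking at its last vertex. Thus a clique within one part has at most $(N+1)s$ vertices. Since chordal graphs are perfect,
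$$\chi(H[V_j])\le(N+1)s. \tag{4}$$

### 4.2 A random coloring

Put $M=2(N+1)s'$. Let $\nu_i$ be uniform on $\{s',2s',\ldots,(i+1)s'\}$ with probability $1-1/z$, and equal to $M$ with probability $1/z$. By (3), the means satisfy
$$\sum_iw_im_i\ \le\ s'\left(\frac{\lambda_N}2+1+\frac{2(N+1)}z\right). \tag{5}$$

LEMMA 4.1. *The graph $H$ and the distributions $\nu_i$ satisfy (G2).*

PROOF. Fix a part $V_j$. Divide the first $(N+1)s'$ colors into $N+1$ consecutive blocks of $s'$ colors. Each vertex of type $i$ in $V_j$ picks one of the first $i+1$ blocks, uniformly and independently. Call a vertex *lucky* if fewer than $s'$ of its earlier neighbors in $V_j$ picked the same block.

Color the lucky vertices greedily in the order of creation, each within its own block. By (4), the other vertices can be colored with the remaining $(N+1)s'$ colors of $[M]$.

Condition on the block picked by $v$. An earlier neighbor picks this block with probability at most its size, and the earlier neighbors form a light set. The number that pick it is therefore a sum of independent indicators with mean and variance at most $s$. By Chebyshev's inequality, $v$ is unlucky with probability at most $s/z^4=1/z$.

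Hence a vertex of type $i$ has color at most $bs'$ with probability at least $(1-1/z)\,b/(i+1)$, for every $b\in[i+1]$. Its color is always at most $M$. □

### 4.3 A lower bound for every coloring

Given positive integers $c_1,\ldots,c_N$, define the *price* of color $t$ as $W(t)=\sum_{i:\,c_i\ge t}w_i$. Then
$$\sum_{t\ge1}W(t)=\sum_iw_ic_i. \tag{6}$$
The next lemma is the source of the factor $e$. It counts only the colors that are actually used, which we shall need in Section 6.

LEMMA 4.2. *Let $\psi$ be a coloring of $H$ in which every vertex of type $i$ has color at most $c_i$, for all $i$. Then the colors used by $\psi$ have total price at least $e\,P(s-1)\ln(N+1)$.*

PROOF. For $k\in[N]$, let $d_k=\min_{i\ge k}c_i$, and fix a type $i_k\ge k$ that attains the minimum. Thus $d_1\le\cdots\le d_N$.

We select vertices in stages $k=N,N-1,\ldots,1$, while maintaining a clique $C$ that is initially empty. A vertex selected in stage $k$ has type $i_k$ and carries a *charge* of $1/(k+1)$, which is at least its size. Stage $k$ is as follows.

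(i) Remove from $C$ all the vertices whose color exceeds $d_k$.

(ii) While there is a part $j$ such that $C\cap V_j$ has charge at most $s-1$, select a vertex that was created for the clique $C$, the type $i_k$ and the part $j$, and add it to $C$.

The charge of each $C\cap V_j$ never exceeds $s$. So $C$ stays light, and a stage makes at most $Ps(N+1)$ selections. For the $m$-th selection overall, we take the vertex created in step $m$ of the construction. It exists because $m\le PsN(N+1)$ and all members of $C$ were created in earlier steps.

The selected vertices have distinct colors. Indeed, let $u$ be selected before $v$, and let $v$ be selected in stage $k$. If $u$ is in $C$ at that moment, then $u$ and $v$ are adjacent. Otherwise $u$ was removed in some stage $k'\ge k$, and
$$\psi(u)>d_{k'}\ge d_k\ge\psi(v).$$

For a selected vertex $v$, let $\ell_v$ be its stage, and let $a_v\le\ell_v$ be the least $k$ with $d_k\ge\psi(v)$. Every type $i\ge a_v$ has $c_i\ge\psi(v)$, so by (3),
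$$W(\psi(v))\ge\frac1{a_v}. \tag{7}$$
The vertex $v$ is in $C$ at the end of stage $k$ exactly when $a_v\le k\le\ell_v$. The stopping rule in (ii) therefore gives, for each $k\in[N]$,
$$\sum_{v:\ a_v\le k\le\ell_v}\frac1{\ell_v+1}\ \ge\ P(s-1).$$
Multiply by $\ln\frac{k+1}k$ and sum over $k$. The logarithms telescope, and since $\ln t\le t/e$ for all $t>0$,
$$P(s-1)\ln(N+1)\ \le\ \sum_v\frac1{\ell_v+1}\ln\frac{\ell_v+1}{a_v}\ \le\ \frac1e\sum_v\frac1{a_v}.$$
The sums are over the selected vertices. Their colors are distinct, so (7) completes the proof. □

## 5. APPLICATIONS FOR CHORDAL AND PERFECT GRAPHS

Take $H(N,z,z)$, so that $Q=P=z$. Property (G1) holds with $K=(N+1)s$ by (4), and (G2) holds by Lemma 4.1. Apply Lemma 4.2 with $c_i$ equal to the largest color of type $i$. Together with (6), this gives (G3) with
$$B=e\,z(s-1)\ln(N+1).$$

Keep $N$ fixed and let $z\to\infty$. Then $s'/s\to1$, and (5) gives $A\le zs\,(\lambda_N/2+1+o(1))$. Hence
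$$\frac BA\ \ge\ 2e\cdot\frac{\ln(N+1)}{\lambda_N+2}-o(1). \tag{8}$$
As $\lambda_N\le1+\ln N$, the gap exceeds $2e-\epsilon$ once $N$ and then $z$ are large enough. Disjoint unions of chordal graphs are chordal, so Theorem 3.4 yields our main result.

THEOREM 5.1. *For every $\epsilon>0$, SC-G is NP-hard to approximate within $2e-\epsilon$ on chordal graphs. This holds even when the groups are disjoint and of unit weight, and both the groups and the connected components have size bounded by a function of $\epsilon$.*

On perfect graphs, pSMC-G has a $(2e+\epsilon)$-approximation for every $\epsilon>0$ [Gandhi et al. 2008, Section 5 and Theorem 9.3]. For unit jobs, this also follows from Theorem 7.2 below.

COROLLARY 5.2. *Unless P = NP, the infimum of the ratios attainable in polynomial time is exactly $2e$ for each of SC-G and pSMC-G, on chordal graphs and on perfect graphs.*

## 6. THE CASE $\rho>1$

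Call a graph *$\rho$-layered* if its vertices can be partitioned into $\rho$ sets that induce chordal graphs. Coloring the layers separately shows that every induced subgraph $G'$ of such a graph has $\chi(G')\le\rho\,\omega(G')$.

We construct a $\rho$-layered gadget. Its layers share their colors in the random colorings, but every cheap coloring must keep the layers apart somewhere.

### 6.1 An almost bipartite graph

We use the classical Borsuk graph (see [Matoušek 2003]).

LEMMA 6.1. *For all integers $q,z\ge2$ there are a finite graph $Z$ with $\chi(Z)>q$ and a random map $\eta:V(Z)\to\{0,1,*\}$ with the following properties. No edge has both ends mapped to $0$ or both ends mapped to $1$, and $\Pr[\eta(p)=*]\le1/z$ for every vertex $p$.*

PROOF. Let $0<\theta<1$. Take a finite set of unit vectors in $\mathbf R^q$ such that every unit vector is within distance $\theta$ of one of them. Join $p$ and $p'$ when $\|p+p'\|\le2\theta$.

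Partition the vertices into $q$ classes. The closed $\theta$-neighborhoods of the classes cover the sphere. By the Borsuk–Ulam theorem, in any cover of this sphere by $q$ closed sets, some set contains two antipodal points. The corresponding class contains an edge, so $\chi(Z)>q$.

Choose a uniformly random unit vector $u$. Set $\eta(p)=0$ if $\langle p,u\rangle>\theta$, set $\eta(p)=1$ if $\langle p,u\rangle<-\theta$, and set $\eta(p)=*$ otherwise. If $\eta(p)=\eta(p')\ne*$, then $\|p+p'\|>2\theta$, so $pp'$ is not an edge. The probability of $*$ is the same for all $p$, and it tends to $0$ with $\theta$. □

### 6.2 The layered gadget

Let $H=H(N,2z,z)$, with $M$, $\nu_i$ and $m_i$ as in Section 4. Index its $2z$ parts as $V_{j,b}$, for $j\in[z]$ and $b\in\{0,1\}$. Put
$$B^*=\rho\cdot e\cdot2z(s-1)\ln(N+1),\qquad L=\lceil B^*/\min_iw_i\rceil .$$
Take $Z$ and $\eta$ from Lemma 6.1, with $q=L^{\rho|V(H)|}$.

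The graph $H^*$ has the vertices $(v,k,p)\in V(H)\times[\rho]\times V(Z)$ and three kinds of edges:

(a) $(u,k,p)$ is joined to $(v,k,p)$ if $uv\in E(H)$;

(b) $(u,k,p)$ is joined to $(v,k',p)$ if $k\ne k'$ and $u,v$ lie in different parts of $H$;

(c) $(u,k,p)$ is joined to $(v,k',p')$ if $k\ne k'$, $pp'\in E(Z)$, and $u,v$ lie in the same part of $H$ (possibly $u=v$).

The vertices with a fixed $k$ induce disjoint copies of $H$, so $H^*$ is $\rho$-layered. The vertex $(v,k,p)$ has the type of $v$, and it lies in the part $V_j^*$ if $v\in V_{j,0}\cup V_{j,1}$. Thus $H^*$ has $Q=z$ parts. By (4), it satisfies (G1) with $K^*=2\rho(N+1)s$.

Put $M^*=2M+K^*$. Let $\nu_i^*$ be the law of a variable that is twice a sample of $\nu_i$ with probability $1-1/z$, and is $M^*$ with probability $1/z$.

LEMMA 6.2. *The graph $H^*$ satisfies (G2) with the distributions $\nu_i^*$, and (G3) with the bound $B^*$.*

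PROOF. Fix $j$. Draw $\eta$ and the colorings $\varphi_{j,0},\varphi_{j,1}$ of Lemma 4.1 independently. If $v\in V_{j,b}$ and $\eta(p)\ne*$, give $(v,k,p)$ the color
$$2\varphi_{j,b}(v)-\big((b+\eta(p))\bmod2\big).$$
Consider an edge between two vertices of $V_j^*$ that were colored in this way. If it is of kind (a) and both ends have the same $b$, then $\varphi_{j,b}$ separates its ends. For every other edge of kind (a) or (b), the ends have the same $p$ and different $b$. For an edge of kind (c), they have the same $b$ and different values of $\eta$. In both of these cases the two colors differ in parity.

Color the rest of $V_j^*$ with the colors $2M+1,\ldots,M^*$. Since $\Pr[\eta(p)=*]\le1/z$ and $\eta$ is independent of the colorings, (G2) follows from Lemma 4.1.

For (G3), suppose that a coloring $\psi$ of $H^*$ has $\sum_iw_ic_i<B^*$, where $c_i$ is the largest color of type $i$. Then all colors are at most $L$. Associate with each $p\in V(Z)$ the map $(v,k)\mapsto\psi(v,k,p)$. There are at most $q<\chi(Z)$ such maps, so some adjacent vertices $p,p'$ have the same map.

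Let $k\ne k'$ and $u,v\in V(H)$. If $u$ and $v$ lie in different parts of $H$, then $\psi(u,k,p)\ne\psi(v,k',p)$ by (b). If they lie in the same part, then by (c),
$$\psi(u,k,p)\ne\psi(v,k',p')=\psi(v,k',p).$$
So the $\rho$ copies of $H$ at $p$ use pairwise disjoint sets of colors. By Lemma 4.2, each of these sets has price at least $B^*/\rho$. Now (6) gives $\sum_iw_ic_i\ge B^*$, a contradiction. □

The mean of $\nu_i^*$ is at most $2m_i+M^*/z$. For fixed $N$ and $\rho$ we have $K^*+M^*=O(s)$. As $z\to\infty$, (5) therefore gives
$$A^*\ \le\ K^*+M^*+2z\sum_iw_im_i\ \le\ 2zs\left(\frac{\lambda_N}2+1+o(1)\right).$$
As in (8), the gap $B^*/A^*$ exceeds $2e\rho-\epsilon$ once $N$ and then $z$ are large enough. Theorem 3.4 gives the following.

THEOREM 6.3. *For every integer $\rho\ge1$ and every $\epsilon>0$, there is a fixed $\rho$-layered graph $H^*$ such that SC-G is NP-hard to approximate within $2e\rho-\epsilon$ on disjoint unions of copies of $H^*$. This holds even for disjoint groups of unit weight and bounded size.*

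Consider the hereditary class of graphs whose components are induced subgraphs of $H^*$. The components have bounded size, so optimal colorings, maximum weight cliques and maximum weight independent sets can be found in polynomial time. In particular, (1) holds. On this class the ratio $2e\rho+\epsilon$ is attainable, while $2e\rho-\epsilon$ is NP-hard.

## 7. GENERAL CLASSES OF GRAPHS

Hypothesis (1) asks for more than an approximation of the optimal makespan. We now show that even an exact makespan algorithm does not guarantee any fixed ratio. The makespan must also be close to its fractional relaxation.

THEOREM 7.1. *Let $F$ be a fixed graph, and let $1\le r\le\frac14\sqrt{\chi(F)/\chi_f(F)}$. Then SC-G is NP-hard to approximate within $r$ on disjoint unions of copies of $F$.*

PROOF. We make $F$ into a gadget with one type, so that (G3) holds with $B=\chi$. Put $Q=\lceil\sqrt{\chi/\chi_f}\,\rceil$ and $K=\lceil\chi/Q\rceil$. Distribute the classes of an optimal coloring among $Q$ parts, at most $K$ to a part. This gives (G1).

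By the definition of $\chi_f$, there is a random independent set that contains each vertex with probability at least $1/\chi_f$. Draw $T$ such sets independently, and color each vertex by the index of the first set that contains it. Within a part, the uncovered vertices can be colored with $T+1,\ldots,T+K$.

Thus (G2) holds with $M=T+K$, where $\nu_1$ is the geometric distribution of mean $\chi_f$ with its mass beyond $T$ moved to $M$. This distribution is rational, and its mean is at most $\chi_f+K(1-1/\chi_f)^T$. Since
$$K+Q\chi_f\ <\ \big(\sqrt{\chi\chi_f}+1\big)+\big(\sqrt{\chi\chi_f}+\chi_f\big)\ \le\ 4\sqrt{\chi\chi_f},$$
we have $A<4\sqrt{\chi\chi_f}$ for large $T$. Then $B/A>r$, and Theorem 3.4 applies. □

For the converse, we run the algorithm of Gandhi et al. [2008] with fractional cliques in place of cliques.

THEOREM 7.2. *Let $\mathcal G$ be a hereditary class with a polynomial time $\alpha$-approximation for maximum weight independent set. Suppose that every $G\in\mathcal G$ can be colored in polynomial time with at most $\rho\chi_f(G)$ colors. Then, for constant $\alpha,\rho$ and every $\epsilon>0$, SC-G has a $(2e\alpha\rho+\epsilon)$-approximation on $\mathcal G$.*

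PROOF. Let $n=|V|$, let $\xi>0$ be a small constant, and put $\alpha'=(1+\xi)\alpha$. A *fractional clique* is a vector $y\ge0$ with $y(I)\le1$ for every independent set $I$. By duality, $\chi_f(G)$ is the maximum of $y(V)$ over such vectors.

In any coloring $f$, the vertices of color greater than a real number $t\ge0$ have $y$-weight at least $y(V)-t$. Integrating over $t$ gives
$$\sum_vy_vf_v\ \ge\ \frac{y(V)^2}2. \tag{9}$$

We use the ellipsoid method with approximate separation [Grötschel et al. 1993; Jansen 2003]. Suppose that an oracle either accepts the queried point or returns a violated inequality that is valid for a given well-bounded convex body. Then the method finds an accepted point whose objective value is, up to any prescribed precision, at least as good as the optimum over the body.

First, for nonempty $U\subseteq V$, maximize $y(U)$ over the fractional cliques of $G[U]$. The oracle accepts $y\ge0$ unless the $\alpha$-approximation finds an independent set of weight greater than $1$. An accepted point divided by $\alpha$ is a fractional clique. We thus obtain a fractional clique $y^U$, supported on $U$, with $y^U(U)\ge\chi_f(G[U])/\alpha'$.

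Next, minimize the convex function $\sum_Sw_S\max_{v\in S}f_v$ over the vectors $f\in[0,n+1]^V$ that satisfy (9) for all fractional cliques. This body contains an optimal coloring and the cube $[n,n+1]^V$. The oracle checks the bounds on $f$, and checks (9) for $y^U$, where $U$ ranges over the at most $n$ nonempty sets $U_t=\{v:f_v\le t\}$. We obtain an accepted vector $f$ of value at most $(1+\xi)OPT$. The checked inequalities give $y^{U_t}(U_t)\le 2t$, so
$$\chi_f(G[U_t])\le2\alpha't\qquad\text{whenever }U_t\ne\emptyset .$$
In particular, all the $f_v$ are positive.

Choose $\theta\in[0,1)$ uniformly, and put $t_\ell=e^{\ell+\theta}$ for $\ell\in\mathbf Z$. Color the blocks $\{v:t_{\ell-1}<f_v\le t_\ell\}$ one after another, using at most $2\alpha'\rho\,t_\ell$ colors for block $\ell$.

Let $f_S=\max_{v\in S}f_v$, and let $t_\ell$ be the first threshold that is at least $f_S$. Then $S$ completes by time $2\alpha'\rho\,t_\ell\cdot e/(e-1)$. Since $\ln(t_\ell/f_S)$ is uniform on $[0,1)$, we have $\mathbf E[t_\ell]=(e-1)f_S$. The expected cost is therefore at most $2e\alpha\rho(1+\xi)^2OPT$. Trying all the offsets $\theta$ on a fine grid makes the algorithm deterministic, at the cost of one more factor of $1+\xi$. □

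COROLLARY 7.3. *Assume P $\ne$ NP. Let $\mathcal G$ be a hereditary class that is closed under disjoint union and admits a constant ratio for maximum weight independent set. Then SC-G admits a constant ratio on $\mathcal G$ if and only if the graphs $G\in\mathcal G$ can be colored in polynomial time with $O(\chi_f(G))$ colors.*

PROOF. Sufficiency is Theorem 7.2. Conversely, suppose that SC-G has an $r$-approximation on $\mathcal G$. By Theorem 7.1, every $G\in\mathcal G$ has $\chi(G)<16r^2\chi_f(G)$. Running the algorithm with the single group $V$ then colors $G$ with at most $16r^3\chi_f(G)$ colors. □

## 8. EXTENSIONS

*Integrality gaps.* The gadgets also give a bound that needs no complexity assumption. Consider any relaxation that minimizes $\sum_Sw_S\max_{v\in S}f_v$ over a convex set containing all colorings. The linear program of Gandhi et al. [2008] is of this form. Take a single gadget, with its types as the groups. Interleaving the colorings $\varphi_j$ gives a random coloring in which each vertex of type $i$ has expected color at most $Qm_i$. So the relaxation has value at most $A$, while the optimum is at least $B$. On $\rho$-layered graphs, its integrality gap therefore exceeds $2e\rho-\epsilon$ for every $\epsilon>0$.

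*Remaining cases.* Theorem 6.3 treats integer values of $\rho$, and we do not know whether $2e\rho$ is optimal for other values. The theorem concerns the worst class satisfying (1), so particular classes may admit smaller ratios. Our results do not determine the thresholds for interval graphs or line graphs.

## REFERENCES

ARORA, S., LUND, C., MOTWANI, R., SUDAN, M., AND SZEGEDY, M. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM 45*, 501–555.

BANSAL, N. AND KHOT, S. 2010. Inapproximability of hypergraph vertex cover and applications to scheduling problems. In *Proceedings of ICALP*. Springer, 250–261.

CHAKRABARTI, S., PHILLIPS, C. A., SCHULZ, A. S., SHMOYS, D. B., STEIN, C., AND WEIN, J. 1996. Improved scheduling algorithms for minsum criteria. In *Proceedings of ICALP*. Springer, 646–657.

CHERNIAVSKII, M., FEDOROVICH, A., KOSHELEV, M., KUPAVSKII, A., MOISEEV, S., OZHEGOV, F., AND SHEKHOVTSOV, A. 2026. Improved approximations for coflow scheduling via iterated rounding and stable matchings. arXiv:2610.16068.

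CHROBAK, M., KENYON, C., NOGA, J., AND YOUNG, N. E. 2008. Incremental medians via online bidding. *Algorithmica 50*, 455–478.

DARBOUY, S. P. AND FRIGGSTAD, Z. 2024. Approximating minimum sum coloring with bundles. In *Proceedings of SWAT*. LIPIcs 294, Article 21.

DEHAAN, I. AND FRIGGSTAD, Z. 2024. Approximate minimum sum colorings and maximum $k$-colorable subgraphs of chordal graphs. arXiv:2406.18835.

DINUR, I., GURUSWAMI, V., KHOT, S., AND REGEV, O. 2005. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing 34*, 1129–1146.

EPSTEIN, L. AND LEVIN, A. 2012. On the max coloring problem. *Theoretical Computer Science 462*, 23–38.

FEIGE, U. 1998. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM 45*, 634–652.

GANDHI, R., HALLDÓRSSON, M. M., KORTSARZ, G., AND SHACHNAI, H. 2008. Improved bounds for scheduling conflicting jobs with minsum criteria. *ACM Transactions on Algorithms 4*, 1.

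GRÖTSCHEL, M., LOVÁSZ, L., AND SCHRIJVER, A. 1993. *Geometric Algorithms and Combinatorial Optimization*. Springer.

GURUSWAMI, V. AND LEE, E. 2018. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica 38*, 547–599.

HALL, L. A., SCHULZ, A. S., SHMOYS, D. B., AND WEIN, J. 1997. Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. *Mathematics of Operations Research 22*, 513–544.

ITO, T., KAKIMURA, N., KAMIYAMA, N., KOBAYASHI, Y., AND OKAMOTO, Y. 2025. Minimum sum coloring with bundles in trees and bipartite graphs. In *Proceedings of ISAAC*. LIPIcs 359, Article 40.

JANSEN, K. 2003. Approximate strong separation with application in fractional graph coloring and preemptive scheduling. *Theoretical Computer Science 302*, 239–256.

KUMAR, A., MANOKARAN, R., TULSIANI, M., AND VISHNOI, N. K. 2011. On LP-based approximability for strict CSPs. In *Proceedings of SODA*. SIAM, 1560–1573.

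LINDERMAYR, A., LIU, Z., AND MEGOW, N. 2025. Polytope scheduling with groups: Unified models and optimal guarantees. arXiv:2501.17682.

MARTON, K. 1986. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory 32*, 445–446.

MATOUŠEK, J. 2003. *Using the Borsuk–Ulam Theorem*. Springer.

QUEYRANNE, M. AND SVIRIDENKO, M. 2002. Approximation algorithms for shop scheduling problems with minsum objective. *Journal of Scheduling 5*, 287–305.

RAZ, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing 27*, 763–803.

ROBSON, J. M. 1971. An estimate of the store size necessary for dynamic storage allocation. *Journal of the ACM 18*, 416–423.

ROHWEDDER, L. AND SCHNAARS, L. 2025. 3.415-approximation for coflow scheduling via iterated rounding. In *Proceedings of ICALP*.

ROHWEDDER, L. AND SCHNAARS, L. 2026. Graph scheduling with group completion times. arXiv:2606.31530.

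SACHDEVA, S. AND SAKET, R. 2013. Optimal inapproximability for scheduling problems via structural hardness for hypergraph vertex cover. In *Proceedings of the IEEE Conference on Computational Complexity*. 219–229.
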